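\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\begin{center}
{\bf\LARGE Adversarial risk via a single exchange\\[2mm] in an optimal coupling}

\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\vspace*{.2in}
\end{center}

\begin{abstract}
An adversary who can move data points by $\epsilon$ forces a certain error rate on every classifier. For two equally likely classes, Pydi and Jog showed that the optimal rate over closed decision regions is $\frac12(1-D_\epsilon)$, where $D_\epsilon$ is the least probability that coupled samples from the two classes are more than $2\epsilon$ apart. Existing proofs rest on Strassen's theorem or another duality theorem. We prove the formula directly, for arbitrary distributions on a separable Banach space. The proof draws two independent pairs from a suitable optimal coupling and exchanges their partners once. It uses no duality theorem, matching theorem, or discretization. It also yields Strassen's theorem in this setting and, for distributions with densities, identifies an optimal classifier.
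\end{abstract}

\section{Introduction}

Small perturbations of the input can ruin the accuracy of a classifier~\cite{Sze}. Some of this loss is unavoidable. If two points with different labels are within $2\epsilon$ of each other, an adversary with budget $\epsilon$ can move both to their midpoint, where one of them must be misclassified. Every coupling of the two classes thus gives a lower bound on the adversarial risk. Bhagoji, Cullina, and Mittal~\cite{BCM} and Pydi and Jog~\cite{PJ} proved that the best such bound is tight.

The difficulty lies in producing a classifier that meets the bound. Both papers obtain it from a duality theorem of optimal transport, and that theorem carries most of the weight. This suggests two questions:

\begin{question}\label{q1}
Is there a short proof of the formula for the optimal adversarial risk that assumes no duality theorem?
\end{question}

\begin{question}\label{q2}
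Can a good classifier be read off from the optimal couplings?
\end{question}

The work nearest to this note is~\cite{PJ}, whose main theorem we reprove. Our method borrows from the structure theory of bipartite graphs~\cite{DM}, where one studies the vertices missed by \emph{some} maximum matching.

\subsection*{Our contributions}

\begin{itemize}
\item[(1)] We answer Question~\ref{q1} with a proof whose core is one exchange of partners (Lemma~\ref{lem:exchange}). Beyond elementary probability, it needs only the weak compactness of the set of couplings and the existence of conditional distributions. Both facts are already used in~\cite{PJ}.

\item[(2)] We answer Question~\ref{q2} as follows. Collect the locations at which some optimal coupling gives class $1$ a distant partner, and predict $1$ within distance $\epsilon$ of them. With couplings computed at a slightly larger budget, this rule is nearly optimal for all distributions. For $\epsilon>0$ and densities on $\real^n$, the budget need not be enlarged and the rule is exactly optimal.
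\end{itemize}

\paragraph{Structure:} Section~\ref{sec:model} fixes the model and reviews earlier proofs. Section~\ref{sec:risk} contains the theorem and its entire proof. Section~\ref{sec:classifier} treats exactly optimal classifiers, and Section~\ref{sec:discussion} concludes. Appendix~\ref{app} states the two standard facts that we use.

\paragraph{Notation:} All measures are Borel, and $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. We write $d(x,A)=\inf_{a\in A}d(x,a)$, with $d(x,\emptyset)=\infty$, and $A^r=\{x: d(x,A)\le r\}$. The set $A^r$ is always closed. We use $A^c$ for a complement and $\1\{\cdot\}$ for an indicator.

\section{The adversarial model}\label{sec:model}

Let $\cX$ be a separable Banach space and let $d(x,x')=\|x-x'\|$, where $\|\cdot\|$ is the norm of $\cX$ or any other continuous norm. This includes the separable Hilbert spaces of~\cite{PJ} and all $\ell_p$ adversaries on $\real^n$, $1\le p\le\infty$. The labels $0$ and $1$ are equally likely, and their data distributions $p_0$ and $p_1$ are arbitrary probability measures on $\cX$. Throughout, $X\sim p_0$ and $Y\sim p_1$.

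\subsection{The data perturbing adversary}

As in~\cite{PJ}, an adversary with budget $\epsilon\ge0$ consists of two Markov kernels, one per label. They turn $X$ into $\tilde X$ and $Y$ into $\tilde Y$, subject to $d(X,\tilde X)\le\epsilon$ and $d(Y,\tilde Y)\le\epsilon$ almost surely. The adversarial risk of the classifier that predicts $1$ exactly on $A$, and the optimal adversarial risk, are
\begin{align*}
R_\epsilon(A)=\sup\ \frac12\left[\prob(\tilde X\in A)+\prob(\tilde Y\notin A)\right],
\qquad
R^*_\epsilon=\inf_{A\text{ closed}}R_\epsilon(A),
\end{align*}
where the supremum runs over all adversaries with budget $\epsilon$.

\subsection{Related work}

\paragraph{Proofs of the risk formula:}
Bhagoji et al.~\cite{BCM} use Kantorovich duality and allow measurable classifiers. Pydi and Jog~\cite{PJ} use Strassen's theorem and show that closed decision regions suffice. Unequal priors are treated in~\cite{PJ2} by extending Strassen's theorem, and in~\cite{GM} by taking level sets of Kantorovich potentials. Frank and Niles-Weed~\cite{FN} handle surrogate losses through Fenchel--Rockafellar duality.

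\paragraph{Proofs of Strassen's theorem:}
One route is convex duality, as in the original paper~\cite{Str} or in the derivation from Kantorovich duality~\cite[Corollary~1.28]{Vil}. The other is to settle the finite case, by the marriage theorem~\cite[Section~11.6]{Dud}, linear programming~\cite{Sch}, or induction~\cite{Kop}, and then to approximate general measures by discrete ones.

\paragraph{Ideas used in our proof:}
In a finite bipartite graph, the vertices on one side that some maximum matching misses form a set of largest Hall deficiency. This is part of the Dulmage--Mendelsohn and Gallai--Edmonds theory~\cite{DM,LP}, and Lemma~\ref{lem:exchange} is an analogue for measures. Testing optimality by exchanging partners underlies cyclical monotonicity~\cite{GMc}. Replacing a family of measures by a countable mixture is a device of Halmos and Savage~\cite{HS}, and plans of maximal support appear in martingale transport~\cite{DT}. The lower bound on the risk is the known pairing argument~\cite{BCM}, and the use of an $\epsilon$-expansion as the classifier comes from~\cite{PJ}. What we have not found in the literature is the proof of Lemma~\ref{lem:exchange}, which works directly with general measures.

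\section{Optimal adversarial risk via an exchange of partners}\label{sec:risk}

\begin{definition}[Transport cost~\cite{PJ}]
For $s\ge0$, let
\begin{align}\label{eq:D}
D_s=D_s(p_0,p_1)=\inf_{\pi\in\Pi(p_0,p_1)}\pi\{(x,y): d(x,y)>2s\}.
\end{align}
\end{definition}

\begin{theorem}[Pydi and Jog~\cite{PJ}]\label{thm:main}
For all $p_0$, $p_1$, and $\epsilon\ge0$,
\begin{align*}
R^*_\epsilon=\frac12\left[1-D_\epsilon(p_0,p_1)\right].
\end{align*}
\end{theorem}

The result that~\cite{PJ} takes as its starting point comes out of our proof as a by-product.

\begin{corollary}[Strassen~\cite{Str}]\label{cor:strassen}
$D_\epsilon(p_0,p_1)=\sup_{F\text{ closed}}\left[p_1(F)-p_0(F^{2\epsilon})\right]$.
\end{corollary}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:strassen}}

We use two lemmas, both proved below. The first is routine, and the second is the main step.

\begin{lemma}\label{lem:compact}
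For every $\epsilon\ge0$, some coupling attains $D_\epsilon$, and $D_s\to D_\epsilon$ as $s\downarrow\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:exchange}
For every $s\ge0$, there is a closed set $F$ with
\begin{align*}
p_0\{x: d(x,F)<2s\}\le p_1(F)-D_s.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:strassen}]
Let $(X,Y)$ be a coupling that attains $D_\epsilon$. Put $\tilde X=\tilde Y=(X+Y)/2$ if $d(X,Y)\le2\epsilon$, and $(\tilde X,\tilde Y)=(X,Y)$ otherwise. The conditional laws of $\tilde X$ given $X$ and of $\tilde Y$ given $Y$ form an adversary with budget $\epsilon$. When $\tilde X=\tilde Y$, either $\tilde X\in A$ or $\tilde Y\notin A$. Hence $2R_\epsilon(A)\ge1-D_\epsilon$ for every Borel set $A$.

Now take any closed set $F$ and any adversary with budget $\epsilon$. Almost surely, $\tilde X\in F^\epsilon$ implies $X\in F^{2\epsilon}$, and $\tilde Y\notin F^\epsilon$ implies $Y\notin F$. Hence
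\begin{align}\label{eq:upper}
2R_\epsilon(F^\epsilon)\le p_0(F^{2\epsilon})+1-p_1(F).
\end{align}
For $s>\epsilon$, Lemma~\ref{lem:exchange} provides an $F$ for which the right side is at most $1-D_s$. Therefore
\begin{align*}
1-D_\epsilon\le2R^*_\epsilon\le\inf_{F\text{ closed}}\left[p_0(F^{2\epsilon})+1-p_1(F)\right]\le1-D_s.
\end{align*}
Letting $s\downarrow\epsilon$ and using Lemma~\ref{lem:compact} proves both statements.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Since $D_s$ is non-increasing in $s$, the limit $L=\lim_{s\downarrow\epsilon}D_s$ exists and is at most $D_\epsilon$. Put $s_k=\epsilon+1/k$ and choose couplings with $\pi_k\{d>2s_k\}\le D_{s_k}+1/k$. Along a subsequence, they converge weakly to a coupling $\pi$ (Appendix~\ref{app}). For $t>\epsilon$ the set $\{d>2t\}$ is open, so
\begin{align*}
\pi\{d>2t\}\le\liminf_k\pi_k\{d>2t\}\le\liminf_k\pi_k\{d>2s_k\}\le L.
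\end{align*}
Letting $t\downarrow\epsilon$ gives $D_\epsilon\le\pi\{d>2\epsilon\}\le L\le D_\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Call a pair $(x,y)$ \emph{far} if $d(x,y)>2s$ and \emph{near} otherwise. Call a coupling \emph{optimal} if it attains $D_s$.

\medskip\noindent\emph{Step 1: Choosing $F$.}
Fix a countable base for the topology of $\cX$. Call a basic set $U$ \emph{active} if some optimal coupling $\pi_U$ gives positive mass to the far pairs with $y\in U$. Let $F$ be the complement of the union of the inactive basic sets. Let $\pi$ be a mixture of all the $\pi_U$ with positive weights, or any optimal coupling if no set is active. Then $F$ is closed, $\pi$ is optimal, and:
\begin{itemize}
\item[(a)] Under \emph{every} optimal coupling, almost every far pair has $y\in F$.
\item[(b)] If an open set $V$ meets $F$, then $\pi$ gives positive mass to the far pairs with $y\in V$.
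\end{itemize}
Here (a) holds because there are countably many inactive sets, and (b) holds because $V$ contains a basic set that meets $F$ and is therefore active.

\medskip\noindent\emph{Step 2: The exchange.}
Draw $(X,Y)$ and $(X',Y')$ independently from $\pi$. On the event
\begin{align*}
S=\{(X',Y')\text{ is far and }(X,Y')\text{ is near}\},
\end{align*}
replace the two pairs by $(X,Y')$ and $(X',Y)$. Off $S$, keep them. Let $\hat\pi$ be the average of the laws of the two resulting pairs. The exchange only reorders $Y$ and $Y'$, so $\hat\pi\in\Pi(p_0,p_1)$.

Let $N$ and $\hat N$ count the far pairs before and after. They agree off $S$, and on $S$,
\begin{align}\label{eq:count}
\hat N=\1\{(X',Y)\text{ is far}\}\ \le\ 1\ \le\ 1+\1\{(X,Y)\text{ is far}\}=N.
\end{align}
On the other hand, $\E\hat N=2\hat\pi\{d>2s\}\ge2D_s=\E N$. So $\hat N=N$ almost surely, and $\hat\pi$ is optimal. Equality in~\eqref{eq:count} says that $(X,Y)$ is near and $(X',Y)$ is far. By (a) applied to $\hat\pi$, the latter forces $Y\in F$. Thus, almost surely on $S$, the event
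\begin{align*}
G=\{(X,Y)\text{ is near and }Y\in F\}
\end{align*}
occurs.

\medskip\noindent\emph{Step 3: Conclusion.}
Since $G$ depends only on $(X,Y)$, we have $\E\left[\1\{G^c\}\,\prob(S\mid X,Y)\right]=\prob(S\cap G^c)=0$. By independence and (b) with $V=\{y: d(X,y)<2s\}$, the probability $\prob(S\mid X,Y)$ is positive whenever $d(X,F)<2s$. So $d(X,F)<2s$ almost surely implies $G$, and
\begin{align*}
p_0\{x: d(x,F)<2s\}\le\prob(G)=p_1(F)-\prob\big((X,Y)\text{ is far},\ Y\in F\big)=p_1(F)-D_s,
\end{align*}
where the last equality is (a) applied to $\pi$.
\end{proof}

\begin{remark*}
The risk is also written in~\cite{PJ} as $\frac12[p_0(A^{\oplus\epsilon})+p_1((A^c)^{\oplus\epsilon})]$, where $A^{\oplus\epsilon}$ is the union of the closed $\epsilon$-balls centered in $A$. The proof covers this form too, and one may read it with outer measures to avoid any question of measurability. Indeed, this quantity is at least $R_\epsilon(A)$. It also obeys~\eqref{eq:upper}, because $A=F^\epsilon$ satisfies $A^{\oplus\epsilon}\subseteq F^{2\epsilon}$ and $(A^c)^{\oplus\epsilon}\subseteq F^c$. In either form, the infimum is the same over Borel sets as over closed sets, since the lower bound holds for every Borel set.
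\end{remark*}

\paragraph{Comparison with earlier proofs:}
The proof in~\cite{PJ} combines Strassen's theorem with three lemmas on expanding and shrinking sets. The three lemmas are replaced here by~\eqref{eq:upper}, which is the triangle inequality. This also removes a difficulty in infinite dimensions, since two of them are proved using compactness of closed balls. For example, if $\epsilon>0$ and $(e_k)$ is an orthonormal sequence in a Hilbert space, then $A=\{(\epsilon+1/k)e_k: k\ge1\}$ is closed, but $A^{\oplus\epsilon}$ contains every $e_k/k$ and not their limit $0$.

The larger saving is that Lemma~\ref{lem:exchange} replaces the proof of the duality theorem. Written out in full, the combinatorial route needs a finite matching or flow theorem, a discretization of both measures, a transfer of sets and couplings between the discrete and original problems, and a compactness argument. Of these we retain only the compactness argument. The analytic route needs a separation or minimax theorem, an extension to non-compact spaces and a discontinuous cost, and a passage from potentials to sets. One can instead build potentials from cyclical monotonicity, but this uses exchanges along cycles of every length, and the discontinuous cost and the passage to sets must still be handled. Our proof defines the set at the outset and uses one exchange between two pairs.

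\section{Optimal adversarial classifiers via far pairs}\label{sec:classifier}

We enlarged the budget from $\epsilon$ to $s$ only to absorb the points at distance exactly $2\epsilon$ from $F$. Often these points carry no mass.

\begin{theorem}\label{thm:classifier}
Let $F$ be the set constructed in Lemma~\ref{lem:exchange} for $s=\epsilon$. Then
\begin{align*}
R_\epsilon(F^\epsilon)\le R^*_\epsilon+\frac12\,p_0\{x: d(x,F)=2\epsilon\}.
\end{align*}
In particular, $F^\epsilon$ is an optimal decision region if $\cX=\real^n$, $\epsilon>0$, and $p_0$ has a density.
\end{theorem}

\begin{proof}
The inequality follows from~\eqref{eq:upper}, Lemma~\ref{lem:exchange}, and Theorem~\ref{thm:main}. It remains to recall why $Z=\{x: d(x,F)=2\epsilon\}$ is Lebesgue null in $\real^n$ (compare the porosity argument in~\cite{PJ2}). Let $x\in Z$, let $z\in F$ be nearest to $x$, and let $0<t<1$. Every point of the open ball with center $x+t(z-x)$ and radius $2\epsilon t$ is at distance less than $2\epsilon$ from $z$, so this ball misses $Z$. It fills a fraction $2^{-n}$ of the ball of radius $4\epsilon t$ about $x$. Thus no point of $Z$ is a density point of $Z$, and $Z$ is null by Lebesgue's density theorem.
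\end{proof}

\paragraph{Why an arbitrary optimal coupling does not suffice:}
On the real line, let $p_0$ be uniform on $\{1,3,10\}$, let $p_1$ be uniform on $\{0,2,4\}$, and let $\epsilon=3/4$. Then $D_\epsilon=1/3$ and $R^*_\epsilon=1/3$. The pairing $(1,0),(3,2),(10,4)$ is optimal, and its only far pair has $y=4$. But the region $\{4\}^\epsilon$ has risk $1/2$. Other optimal pairings match $10$ with $2$ or with $0$, so $F=\{0,2,4\}$, and $F^\epsilon$ has risk $1/3$.

\section{Discussion}\label{sec:discussion}

Starting from one optimal pairing, as in the example, one would find $F$ by following alternating paths, which may be arbitrarily long. Mixing the optimal couplings makes this search unnecessary. An exchange produces another optimal coupling, and $F$ already accounts for all of them. One exchange is easy to perform on general measures by independent sampling, so no reduction to a finite graph is needed.

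The linear structure of $\cX$ entered the proof of Theorem~\ref{thm:main} only through the midpoint attack, and Lemmas~\ref{lem:compact} and~\ref{lem:exchange} hold with the same proofs in any complete separable metric space. We have not treated the more general perturbation sets of~\cite{BCM}, unequal priors, or more than two classes. It would be interesting to know whether the multiclass problem admits a similar exchange argument.

\appendix

\section{Standard facts used in Section~\ref{sec:risk}}\label{app}

Both facts hold on every Polish space. The underlying theorems may be found in~\cite[Chapters~7, 10, and~11]{Dud}.

\paragraph{Weak compactness of couplings:}
Every sequence in $\Pi(p_0,p_1)$ has a subsequence $(\pi_k)$ that converges weakly to some $\pi\in\Pi(p_0,p_1)$, and then $\pi(O)\le\liminf_k\pi_k(O)$ for every open set $O$. Indeed, $p_0$ and $p_1$ are tight, and any coupling gives $(K\times K)^c$ mass at most $p_0(K^c)+p_1(K^c)$. Prokhorov's theorem therefore supplies the subsequence. Weak limits preserve the marginals, and the inequality is the portmanteau theorem.

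\paragraph{Conditional distributions:}
For any two $\cX$-valued random variables $X$ and $\tilde X$ on a common probability space, there is a Markov kernel $\kappa$ such that $\prob(X\in B,\ \tilde X\in C)=\E[\1\{X\in B\}\,\kappa(X,C)]$ for all Borel sets $B$ and $C$. We use this only to express the midpoint attack by kernels.

\end{document}
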